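# Reversing Forward-Stable SDE Solves in Constant Memory: A Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation through an SDE solver needs the $N$ states of the solve in reverse order. Classical checkpointing cannot supply them in constant memory and linear time. Reversible solvers can, but they integrate backwards, which amplifies errors exponentially on dissipative problems. We show that forward steps suffice, and determine how accurate the result can be.

We assume random access to the Brownian path and a variable-step forward error bound, valid for steps up to $N^\delta$ times the working step. Let $\varepsilon$ be the size of this bound at the working step. We reproduce a $d$-dimensional trajectory in reverse, to within $o(\varepsilon)$, using $(2+o(1))N$ solver steps in total. If the forward stability constant is fixed and the states have size at most $\varepsilon N^{O(1)}$, the expected storage is $O(d\log N)$ bits, or a constant number of state vectors. Every accuracy $\varepsilon/(\log N)^{a}$ with $a$ fixed is reached in $O(N)$ steps.

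This threshold is sharp. For explicit linear SDEs, no algorithm with polylogarithmic memory and $O(N)$ Brownian queries reconstructs the trajectory to within $\varepsilon/(\log N)^{\omega(1)}$. We verify the assumption for EES and CF-EES schemes with smooth bounded coefficients, on Euclidean space and on orbits of compact orthogonal groups, and bound the resulting gradient error. We also verify it for implicit Euler on dissipative ODEs of arbitrary stiffness.

## 1 Introduction

Neural SDEs are trained by differentiating a loss through a numerical solver [3, 4]. The adjoint recursion runs from the terminal time to the initial time, and needs the corresponding forward state at each step. On long solves, supplying these states determines the memory cost of training.

Shmelev, Thompson and Salvi [1] distinguish three ways of doing so. The **Full** adjoint stores every state. The **Recursive** adjoint stores a few and recomputes the others. The **Reversible** adjoint recovers each state from its successor, and is the only one of the three with constant memory and linear time. This advantage has driven the design of special solvers, including Reversible Heun [4], the McCallum–Foster methods [5], and the near-reversible EES schemes [2], which [1] extends to SDEs and homogeneous spaces.

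One obstacle remains however well the solver is designed. For $dy=-\lambda y\,dt+dW$, a change of size $\eta$ in the terminal state moves the reconstructed initial state by $e^{\lambda T}\eta$. Dissipation makes the forward problem stable and the backward problem ill-conditioned [8]. We therefore ask whether forward stability alone permits constant memory and linear time, and at what accuracy.

Two observations give a positive answer. First, a short segment accumulates little error, so it can be recomputed with larger steps. Second, a rarely used checkpoint needs few bits, since a cheap coarse solve can regenerate its leading digits. We call the resulting method the **Graded** adjoint. Our contributions are as follows.

1. **Constant memory without reversibility.** Under a variable-step error bound of size $\varepsilon$ (Assumption 2.1), we reconstruct the trajectory to within $o(\varepsilon)$ in $(2+o(1))N$ forward steps. The expected storage is that of $O(1)$ states, given a fixed stability constant and polynomially bounded states (Theorem 3.3).
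2. **A matching lower bound.** For a class of solves containing explicit linear SDEs, constant memory and linear time allow every polylogarithmic improvement on $\varepsilon$, and no more. On this class, reconstruction to within $\varepsilon/A$ with $S$ bits has worst-case cost $(2+o(1))N\log A/\log S$, in the range $(\log N)^{\omega(1)}\le S\le A^{o(1)}$, $A\le\sqrt N$ (Theorem 3.5).
3. **Gradients controlled by forward stability.** For smooth schemes with bounded coefficients, including EES and CF-EES for compact orthogonal groups, the Graded and Full adjoints differ by $o(\sqrt h)$ at step size $h$. The constants are exponential only in the forward growth rate (Theorem 4.2).

Section 2 reviews earlier work and fixes the setting. Section 3 gives the algorithm and the lower bound, and Section 4 applies the algorithm to concrete solvers. Section 5 discusses limitations. The longer proofs are in the appendices.

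## 2 Preliminaries

**Existing adjoints.** Binomial checkpointing is optimal among schedules that store states and repeat the original steps [6, 7]. With $k$ checkpoints and $r$ repetitions it reverses $\binom{k+r}{k}$ steps, so bounded overhead requires $N^{\Omega(1)}$ checkpoints. Backward integration can be stabilised by saving lost bits [9] or by periodic checkpoints [10], with storage that grows with the accumulated dissipation.

The closest work to ours combines checkpointing with lossy compression [11]. There, compression lets more checkpoints fit in memory, but recomputation still uses the original steps. Storing corrections to a prediction is established practice in trajectory compression [12], and solving on several meshes along one Brownian path is the basis of multilevel Monte Carlo [13]. Our lower bound charges queries to disjoint time windows, following the information-transfer method of Pătraşcu and Demaine [14].

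**Solves and reconstructions.** Logarithms are to base 2. Let $N=2^J$ and $h=T/N$, and call $\{0,h,\dots,T\}$ the grid. The state space is a closed set $\mathcal M\subseteq\mathbb R^d$. A solver provides maps $\Phi_{s,t}:\mathcal M\to\mathcal M$ that depend on the noise over $[s,t]$, with $\Phi_{t,t}=\mathrm{id}$. The forward solve starts from a given point $y_0$ and satisfies
$$y_{t+h}=\Phi_{t,t+h}(y_t).$$
We write $\|\cdot\|$ for the $L^p$ norm, with $p\ge1$ fixed, and set $R=\max_t\|y_t\|$.

A *reconstruction* emits $\hat y_T,\hat y_{T-h},\dots,\hat y_0$ in this order. Its error is $\max_t\|\hat y_t-y_t\|$, and its cost includes the forward solve. Arithmetic within solver steps is treated as exact. Checkpoints are finite bit strings.

**A variable-step error bound.** We need the following property of the solver.

**Assumption 2.1.** *There are constants $C,\alpha,q,h_{\max}>0$ and $K\ge1$ with the following property. Take grid times $0=t_0\le\dots\le t_k$ with $h_i=t_i-t_{i-1}\le h_{\max}$, and an adapted $\mathcal M$-valued sequence*
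$$x_0=y_0,\qquad x_i=\Phi_{t_{i-1},t_i}(x_{i-1})+\xi_i .$$
*Let $i_*$ be the first index with $h_i>h$. Then*
$$\|x_k-y_{t_k}\|\le C\Big(\sum_{i\ge i_*}h_i^{1+q}\Big)^{\alpha}+K\sum_i\|\xi_i\|,\tag{1}$$
*where the first sum is empty if there is no such index.*

We set
$$\varepsilon=C\,(Th^q)^\alpha,$$
which is the value of $C(\sum_i h_i^{1+q})^\alpha$ on the working mesh. It is the discretisation error bound of a method of strong order $\alpha q$.

For example, suppose that an ODE step of length $H$ differs from $H/h$ fine steps by at most $C_0H^{q+1}$, and that compositions of fine steps are $K$-Lipschitz. Telescoping gives (1) with $\alpha=1$ and $C=KC_0$. For SDEs the typical exponent is $\alpha=\frac12$. The assumption does not involve inverses of the steps, which need not exist.

## 3 Graded Reconstruction of SDE Solves

**Graded meshes.** A *schedule* consists of integers $0=a_0<a_1<\dots<a_L=J$, integers $g_l\ge0$ with $2^{g_l}h\le h_{\max}$, and tolerances $\eta_l>0$. The cells of level $l$ are the $2^{a_l}$ dyadic intervals of length $T2^{-a_l}$.

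Each cell has a checkpoint at its left endpoint. At level 0 this is $y_0$. At level $l\ge1$, we start from the checkpoint of the parent cell and run the solver with steps $2^{g_l}h$, shortening the last step if necessary. We then round the result to a point of $\mathcal M$ within distance $\eta_l$, as described in Appendix A.1. The checkpoints of level $L$ are the outputs.

A level is called *swept* if all children of a cell are computed in one run and stored together. Otherwise they are computed one at a time. Level 1 is always swept, and its run continues to time $T$ and emits $y_T$.

> **Algorithm 1.** Call $\mathrm{Visit}(0,[0,T])$, where $\mathrm{Visit}(l,I)$ does the following.
>
> 1. If $l=L$, emit the checkpoint of $I$ and return.
> 2. If level $l+1$ is swept, decode the checkpoint of $I$, run across $I$, and store the checkpoints of all its children.
> 3. For each child $I'$ of $I$, from right to left:
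>    - if level $l+1$ is not swept, decode the checkpoint of $I$, run to the left endpoint of $I'$, and store the checkpoint of $I'$;
>    - call $\mathrm{Visit}(l+1,I')$ and then discard the checkpoint of $I'$.

Every output is thus the endpoint of a forward solve on a non-uniform mesh.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $g_l=0$ for $l\le r$. Every checkpoint, before or after rounding, is adapted, and its $L^p$ distance from the forward state at the same time is at most*
$$\varepsilon\Big(\sum_{l=r+1}^{L}2^{\,qg_l-a_{l-1}}\Big)^{\alpha}+K\sum_{l=1}^L\eta_l .$$

*Proof.* Concatenate the runs leading from $y_0$ to the checkpoint, and regard each rounding as a perturbation $\xi_i$. Steps longer than $h$ occur only after level $r$. The run at level $l$ has total length at most $T2^{-a_{l-1}}$ and steps at most $2^{g_l}h$. It therefore contributes at most $Th^q2^{qg_l-a_{l-1}}$ to the first sum in (1). ∎

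**Trading accuracy for time.** The simplest schedule has constant branching $B$, and after a few levels it doubles the step at each level.

**Proposition 3.2.** *Let $B=2^b$ with an integer $b\ge q+1$, and suppose that Assumption 2.1 holds with $h_{\max}\ge N^{1/b}h$. For every $A\ge1$ there is a schedule with error at most $\varepsilon/A$ that uses at most*
$$\Big(\frac{\log 2A}{\alpha\log B}+5\Big)N$$
*solver steps. Its expected peak checkpoint storage is $O\big(dBJ\log(NKA(2+R/\varepsilon))\big)$ bits.*

For constant $A$ and $B$, this already gives bounded overhead with $O(\log N)$ checkpoints.

**Constant memory.** The savings from larger steps can instead be spent on wider branching. The exponents $a_l$ then grow geometrically, and only $O(\log\log N)$ levels remain.

The checkpoints of level $l$ are read at most $2^{a_{l+1}}$ times in total. At each reading we can therefore afford a fresh solve from $y_0$ with step $4^{a_{l+1}}h$. That solve predicts all but $O(a_{l+1})$ bits of each coordinate, and we store only the correction. Geometric growth gives $\sum_la_l=O(\log N)$, so all levels together occupy the space of a constant number of states.

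**Theorem 3.3.** *Fix $\alpha,q,\delta>0$ and an integer $r\ge1$. There are constants $c,N_0$, depending only on these four numbers, with the following property. If $N\ge N_0$ and Assumption 2.1 holds with $h_{\max}\ge N^\delta h$, then there is a reconstruction with adapted outputs such that:*

1. *its error is at most $c\,\varepsilon\,(\log N)^{-\alpha r/4}$;*
2. *it uses at most $\big(r+1+c(\log N)^{-1/c}\big)N$ solver steps, all forward in time;*
3. *it uses $O(1)$ working vectors, and its expected peak checkpoint storage in bits is at most*
$$c\,d\,\Big(\log N+\sqrt{\log N}\,\log K+\log(1+R/\varepsilon)\Big).$$

For fixed $K$ and $R/\varepsilon\le N^{O(1)}$, the storage is $O(d\log N)$ bits. With $r=1$ the cost is $(2+o(1))N$ steps, asymptotically that of one forward and one backward pass of a reversible solver. Proposition 3.2 and Theorem 3.3 are proved in Appendix A.

*Remark.* A seeded Brownian tree gives random access to $W$ without storing it, at $O(\log N)$ Gaussian draws per query [3, 15]. Here this logarithm can be avoided. The increments on the halves of a dyadic interval $I$ are $\frac12\Delta W_I\pm\frac12|I|^{1/2}\chi_I$, where $\chi_I$ is generated from the seed and the address of $I$. This relation can be solved for $\Delta W_I$, so in exact arithmetic one vector suffices to walk both up and down the tree. A run of $k$ equal steps then costs $O(k+\log N)$ draws. In Theorem 3.3 there are $N^{1-\Omega(1)}$ runs before the last level, and the last level can use a running sum of increments. The total is $O(N)$ draws.

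**A lower bound.** We next show that the accuracy in Theorem 3.3 cannot be substantially improved. Let $\mathcal C_N$ be the class of solves with the following properties:

- $T=1$, $d\le\log N+1$ and $R\le2$;
- the noise is a scalar Brownian motion, and $\Phi_{s,t}$ depends on it only through $W_t-W_s$;
- Assumption 2.1 holds in $L^2$ with $C=1$, $K=2$, $\alpha=\frac12$, $q=2$ and $h_{\max}=1$.

For these solves $\varepsilon=h$.

An *$S$-bit algorithm* knows the solver and has an independent random seed. It learns the Brownian path by adaptive queries, each returning the exact value of $W$ at one grid time. Between consecutive outputs it may use unlimited computation and memory. Immediately after each output it retains only the seed, the output index, and a bit string of expected length at most $S$. The model covers finite-precision checkpointing with any compression, backward integration, and combinations of the two.

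Given a power of two $B$, call the dyadic intervals of length $B^{-j}$ the *blocks of scale $j$*. The hard equation is
$$dU=dW,\qquad dV^j=\big(n^{-1/2}U-\lambda_j(t)V^j\big)\,dt,\qquad j=1,\dots,n,\tag{2}$$
started at zero. The smooth damping $\lambda_j\ge0$ almost erases $V^j$ at the beginning of each block of scale $j$. We solve (2) by the exponential Euler method.

**Theorem 3.4.** *Let $0<\theta<\frac15$ and $n\ge1$. Let $B$ be a power of two with $B\ge(2S+2)/\theta$ and $B^n\le\theta N$, and put*
$$A_0=4\sqrt n\,B^{n/2}/\theta^2 .$$
*For suitable $\lambda_j$, the solve of (2) belongs to $\mathcal C_N$, and every $S$-bit algorithm that reconstructs it with error at most $\varepsilon/A_0$ makes at least $(1-5\theta)\,nN$ queries in expectation.*

When the reverse output enters a block, it must immediately produce the integral of $U$ over that block. The algorithm cannot remember these integrals for all $B$ siblings, so it must read most blocks again. Appendix B shows that each scale requires a separate pass.

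**The threshold.** The upper and lower bounds match. Query counts below are expectations.

**Theorem 3.5.** *The following hold as $N\to\infty$.*

1. *For each fixed $a$, every solve in $\mathcal C_N$ can be reconstructed with error $\varepsilon/(\log N)^a$, using $O(d\log N)$ bits and $O(N)$ queries.*
2. *For all fixed positive integers $a,k$ there is an $a'$ such that some solve in $\mathcal C_N$ of dimension $2k+2$ cannot be reconstructed with error $\varepsilon/(\log N)^{a'}$ using $(\log N)^a$ bits and $kN$ queries.*
3. *Suppose that $A\le\sqrt N$, $\log S/\log\log N\to\infty$ and $\log A/\log S\to\infty$. The worst-case number of queries needed over $\mathcal C_N$ to attain error $\varepsilon/A$ with $S$ bits is*
$$(2+o(1))\,N\,\frac{\log A}{\log S}.$$

## 4 Applications

**EES and CF-EES schemes.** Let $Z_t=(t,W_t)\in\mathbb R^{1+m}$ and $h\le1$. We call a solver *smooth* if $\Phi_{s,t}(x)=\varphi(x,Z_t-Z_s)$ for a $C^4$ map $\varphi:\mathbb R^d\times\mathbb R^{1+m}\to\mathbb R^d$ such that:

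- $\varphi(x,0)=x$ for all $x$, and $\varphi(\cdot,z)$ preserves $\mathcal M$;
- for $x$ in the convex hull of $\mathcal M$, the derivatives of $\varphi$ of orders 1 to 4 are bounded by $\Lambda(1+|z|)^\ell$.

Every explicit Runge–Kutta scheme with $C_b^4$ vector fields is smooth, by the chain rule. This includes the EES schemes of [1]. The same holds for CF-EES when a compact group of orthogonal matrices acts on an orbit $\mathcal M$, as for spheres, tori and rotation groups. Indeed, smooth generators extend to $C_b^4$ maps from $\mathbb R^d$ into the Lie algebra, and the exponential has bounded derivatives on skew-symmetric matrices.

A *forward growth rate* is a number $\mu\ge0$ such that, for $x,x'\in\mathcal M$ and $v\in\mathbb R^d$,
$$\|\varphi(x,Z_h)-\varphi(x',Z_h)\|_4\le e^{\mu h}|x-x'|,\qquad \|\partial_x\varphi(x,Z_h)v\|_4\le e^{\mu h}|v|.\tag{3}$$
This rate can be far smaller than the Lipschitz constant of the drift. For instance, Euler's method for $dy=-\lambda\tanh(y)\,dt+dW$ has $\mu=0$ whenever $0\le\lambda h\le2$.

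Below, $P$ denotes a quantity bounded by a polynomial in $\Lambda,m,T$, where the polynomial depends only on $\ell$.

**Proposition 4.1.** *A smooth solver with forward growth rate $\mu$ satisfies Assumption 2.1 in $L^4$, with*
$$\alpha=\tfrac12,\qquad q=1,\qquad h_{\max}=1,\qquad K=e^{\mu T+1/2},\qquad C=PK .$$

**Backpropagation.** Consider a loss $\sum_t\psi_t(y_t)$, normalised so that $\sum_t\sup|\nabla\psi_t|\le1$ and $\sum_t\mathrm{Lip}(\nabla\psi_t)\le1$. The Graded adjoint evaluates the usual recursion at the reconstructed states:
$$\bar y_T=\nabla\psi_T(\hat y_T),\qquad \bar y_t=\partial_x\varphi(\hat y_t,Z_{t+h}-Z_t)^{\!\top}\bar y_{t+h}+\nabla\psi_t(\hat y_t).\tag{4}$$
Let $\hat g=\bar y_0$. Let $g$ be the gradient from the Full adjoint, which uses $y$ in place of $\hat y$. Network parameters can be included as constant state coordinates, and need not be stored in checkpoints.

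**Theorem 4.2.** *Consider a smooth solver with forward growth rate $\mu$. Fix $r\ge1$, and let $N\ge N_0(r)$ and $T\le\sqrt N$. The Graded adjoint uses $(r+1+o(1))N$ solver steps, $N$ vector–Jacobian products and the storage of Theorem 3.3. For every deterministic unit vector $v$,*
$$\|\langle\hat g-g,v\rangle\|_2\le c_r\,P\,e^{3\mu T}\,\frac{\sqrt h}{(\log N)^{r/8}}.$$

The proofs are in Appendix C. They use the adaptedness of the reconstructed states, which generally fails for states recovered by inexact backward integration.

**Stiff dissipative equations.** For an implicit solver, the constants can be independent of stiffness.

**Proposition 4.3.** *Let $f:\mathbb R^d\to\mathbb R^d$ be continuous, with $\langle f(x)-f(x'),x-x'\rangle\le0$ and $f(y_0)\ne0$. Implicit Euler for $\dot y=f(y)$ satisfies Assumption 2.1 with $\alpha=\frac12$, $q=1$, $K=1$, $h_{\max}=T$ and $C=\sqrt2\,|f(y_0)|$.*

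*Proof.* The steps $(\mathrm{id}-Hf)^{-1}$ are non-expansive, so removing the perturbations changes $x_k$ by at most $\sum|\xi_i|$. The unperturbed sequence agrees with $y$ up to time $s=t_{i_*-1}$.

Kobayashi's inequality [16] concerns two implicit Euler sequences from a common point $u$, with steps $(h_i)$ and $(h'_j)$ of equal total length. It states that their endpoints differ by at most $|f(u)|(\sum h_i^2+\sum h_j'^2)^{1/2}$. Apply it with $u=y_s$ and $h'_j=h$, so that $\sum h_j'^2\le\sum_{i\ge i_*}h_i^2$. Finally, non-expansiveness gives $h|f(y_{t+h})|=|y_{t+h}-y_t|\le h|f(y_t)|$, so $|f(y_s)|\le|f(y_0)|$. ∎

Theorem 3.3 therefore applies even to $\dot y=-\operatorname{sign}(y)|y|^{1/2}$. Its solutions reach zero in finite time, so its flow has no inverse.

## 5 Conclusions, limitations and future work

Under a forward error bound that allows coarser steps, an SDE solve can be reversed in constant memory and linear time without inverting a step. In the worst case, the attainable accuracy is the error bound divided by an arbitrary fixed power of $\log N$.

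**Limitations.** Theorem 3.3 is asymptotic, and our proof gives a very large $N_0$. Proposition 3.2 has small constants and is the more plausible starting point for an implementation. We report no experiments. The gradient is approximate, and our guarantees refer to the bound $\varepsilon$, which may exceed the actual discretisation error of a particular solve. The lower bound uses time-dependent damping that grows with $N$. It concerns reconstruction of a given numerical trajectory, and does not constrain methods that obtain gradients without reconstruction, such as forward-mode differentiation.

**Future directions.** It would be useful to extend the method to adaptive forward meshes, and to optimise the schedule for moderate $N$ using measured errors.

## Appendix A. Analysis of the Schedules

### A.1 Encoding checkpoints

Fix a tolerance $\eta$. For $x\in\mathbb R^d$, let $[x]\in\mathbb Z^d$ be the coordinatewise rounding of $\sqrt d\,x/\eta$. The lattice point $\eta[x]/\sqrt d$ lies within $\eta/2$ of $x$. For $x\in\mathcal M$, define the rounded state to be a nearest point of $\mathcal M$ to this lattice point, chosen by a fixed measurable rule. It lies within $\eta$ of $x$.

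Let $\pi\in\mathbb R^d$ be a *predictor* that can be recomputed at decoding time. We store $[x]-[\pi]$, using a self-delimiting code of length $O(\log(2+|k|))$ for an integer $k$ [18]. Decoding recovers $[x]$ exactly, so the predictor has no effect on accuracy. By concavity of the logarithm and Cauchy–Schwarz, the code has length
$$O\Big(\sum_{i=1}^d\log\big(3+\sqrt d\,|x_i-\pi_i|/\eta\big)\Big)=O\big(d\log(2+|x-\pi|/\eta)\big).$$

Suppose that each of $k$ checkpoints satisfies $\mathbb E|x-\pi|\le D\eta$. Bounding the largest of these distances by their sum and applying Jensen's inequality gives
$$\mathbb E[\text{largest code length}]=O\big(d\log(2+kD)\big).\tag{5}$$

### A.2 Proof of Proposition 3.2

Sweep every level and use the predictor $0$. Take
$$r=1+\Big\lceil\frac{\log 2A}{\alpha\log B}\Big\rceil,\qquad L=\lceil J/b\rceil,\qquad a_l=\min(lb,J),$$
$$g_l=\min\big((l-r)_+,\,J-a_l\big),\qquad \eta_l=\frac{\varepsilon\,2^{-l}}{2KA}.$$
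The steps are admissible because $g_l\le L-1\le J/b$. Since $B\ge2^{q+1}$,
$$\sum_{l>r}2^{qg_l-a_{l-1}}\le\sum_{i\ge1}2^{qi}B^{-(r+i-1)}\le2^{q+1}B^{-r}\le B^{1-r}.$$
Lemma 3.1 bounds the error by $\varepsilon/(2A)+\varepsilon/(2A)$.

Level $l$ costs at most $N2^{-g_l}\le N2^{-(l-r)_+}+2^{a_l}$ steps. The total is at most $(r+3)N$, which gives the stated count.

At most $BL$ checkpoints are held at once, and at most $2N$ are ever created. Each has $\mathbb E|x|\le R+\varepsilon$ and tolerance at least $\varepsilon/(2KAN)$. The storage bound follows from (5). ∎

### A.3 Proof of Theorem 3.3

Throughout this proof, constants depend only on $\alpha,q,\delta,r$, and $N$ is sufficiently large.

**The schedule.** Put
$$b=\big\lfloor\tfrac12\log J\big\rfloor,\qquad w=\Big\lfloor J\min\Big(\delta,\frac1{2+2q}\Big)\Big\rfloor .$$
The first $r$ levels are swept, with $a_l=lb$ and $g_l=0$. No later level is swept. For $l>r$, as long as $a_{l-1}<J-w$, set
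$$g_l=\min\Big(\Big\lfloor\frac{a_{l-1}}{2q}\Big\rfloor,w\Big),\qquad a_l=\min\big(a_{l-1}+\lfloor g_l/2\rfloor,\;J-w\big).$$
For large $N$ we have $g_l\ge2$, so the sequence reaches $J-w$. Call that level $L-1$, and finish with $a_L=J$ and $g_L=w$. The tolerances are
$$\eta_l=\varepsilon K^{-1}2^{-\alpha rb/2-l}.$$

Call a level $1\le l<L$ *predicted* if $2a_{l+1}\le w$. At such a level, the predictor is the solution from $y_0$ to the checkpoint time with uniform step $4^{a_{l+1}}h$. At other levels it is $0$.

Every step is at most $2^wh\le h_{\max}$. All checkpoint times before level $L$ are multiples of $2^wh$, so shortened steps occur only at level $L$.

For $r<l<L-1$, the increment $a_l-a_{l-1}$ either equals $\lfloor w/2\rfloor=\Omega(J)$ or is at least $a_{l-1}/(8q)$. Thus $a_l\ge(1+1/c)\,a_{l-1}$ in this range. It follows that
$$L=O(\log J),\qquad \sum_la_l=O(J),\tag{6}$$
and that only $O(1)$ levels are not predicted. Moreover $a_{r+1}=O(\log J)$, so every swept level is predicted.

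**Error.** For $r<l<L$ we have $2^{qg_l-a_{l-1}}\le2^{-a_{l-1}/2}$. The $a_{l-1}$ are distinct integers that are at least $rb$, so these terms sum to at most $4\cdot2^{-rb/2}$. The last level contributes
$$2^{(1+q)w-J}\le N^{-1/2}\le2^{-rb/2}.$$
Lemma 3.1 therefore bounds the error by
$$(5^\alpha+1)\,\varepsilon\,2^{-\alpha rb/2}=O(\varepsilon J^{-\alpha r/4}).$$

**Time.** The swept levels cost at most $rN$ steps. Level $L$ costs at most one step per output, hence at most $N$.

A level $r<l<L$ has $2^{a_l}$ runs, each of at most $N2^{-a_{l-1}-g_l}$ steps. Its cost is at most $N2^{-g_l/2}$. Separating the levels with $g_l<w$ from those with $g_l=w$, these costs sum to
$$O\big(N2^{-rb/(4q)}+NJ2^{-w/2}\big).$$

At a predicted level, each checkpoint is encoded once and decoded at most once per child. There are thus at most $2\cdot2^{a_{l+1}}$ predictor runs, each of at most $N4^{-a_{l+1}}$ steps. Summing over levels gives $O(N2^{-b})$. The total is $(r+1+O(J^{-1/c}))N$.

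**Memory.** At any moment, at most one solver run and one predictor run are active, so $O(1)$ working vectors suffice.

Consider a predicted checkpoint at time $t$, with unrounded value $x$ and predictor $\pi$. Lemma 3.1 gives $\|x-y_t\|=O(\varepsilon)$, and (1) gives $\|\pi-y_t\|\le\varepsilon\,4^{\alpha qa_{l+1}}$. Since $b,l\le a_{l+1}$,
$$\mathbb E|x-\pi|/\eta_l\le K\,2^{O(a_{l+1})}.$$
Apply (5) to the $2^{a_l}$ checkpoints of the level. Their largest code has expected length $O(d(a_{l+1}+\log K))$. At a level that is not predicted, $\mathbb E|x|\le R+O(\varepsilon)$, and (5) gives $O(d(J+\log K+\log(1+R/\varepsilon)))$.

Each swept level holds at most $2^b\le\sqrt J$ checkpoints, and each other level holds at most one. By (6), the expected peak storage is at most a constant times
$$d\Big(\sqrt J(\log J+\log K)+J+\log J\,\log K+\log(1+R/\varepsilon)\Big).$$
This implies the stated bound. ∎

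## Appendix B. The Lower Bound

### B.1 The hard solve

Choose $\lambda_j\ge0$ smooth and supported in the intervals $[s,s+h]$, where $s$ ranges over the left endpoints of blocks of scale $j$. Let its integral over each such interval be $\ln(A_0/h)$. With $E_j(s,t)=\exp(-\int_s^t\lambda_j)$, the exponential Euler step is
$$U_t=U_s+W_t-W_s,\qquad V^j_t=E_j(s,t)V^j_s+n^{-1/2}U_s\int_s^tE_j(u,t)\,du .$$

We check Assumption 2.1. Without perturbations, $U=W$ at every mesh point. The value of $V^j$ on the mesh $(t_i)$ differs from its value on the grid by
$$n^{-1/2}\sum_i\int_{t_{i-1}}^{t_i}E_j(u,t_k)\big(W_{t_{i-1}}-W_{h\lfloor u/h\rfloor}\big)\,du .$$
The integrals are independent and centred. The $i$th has $L^2$ norm at most $h_i^{3/2}$, and vanishes if $h_i\le h$. Summing squares over $i$ and $j$ gives the first term of (1), with $C=1$, $\alpha=\frac12$ and $q=2$.

Perturbations propagate linearly. Their $V$ components contract. Their $U$ component $\xi_U$ persists, and adds at most $n^{-1/2}|\xi_U|$ to each $V^j$. Hence $K=2$.

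Finally, $\|U_t\|\le1$ and $\|V_t^j\|\le n^{-1/2}$, and $B^n\le N$ implies $n\le\log N$. The solve belongs to $\mathcal C_N$.

### B.2 Proof of Theorem 3.4

We may assume that no query is repeated between consecutive outputs. The algorithm can then be regarded as defined, and terminating, from every retained string.

**Block sums.** Fix a scale $j\in\{1,\dots,n\}$ and put $\tau=B^{-j}$. For a block $I=[s,e]$ of scale $j$, define
$$G_I=h\sum_{s<t<e}W_t,$$
where the sum is over grid times. The forward solve satisfies
$$V_e^j=\frac{h}{A_0}V_s^j+n^{-1/2}\big(c_IW_s+G_I\big)$$
for a deterministic $c_I$. The output at time $e$ therefore gives an estimate $\hat G_I=\sqrt n\,\hat V_e^j-c_IW_s$ with $\|\hat G_I-G_I\|_2\le2\sqrt n\,h/A_0$. By Chebyshev's inequality,
$$\mathbb P\big(|\hat G_I-G_I|>\rho\big)\le\theta,\qquad \rho=\frac{2\sqrt n\,h}{A_0\sqrt\theta}.\tag{7}$$

**Windows.** Fix a block $I^+$ of scale $j-1$, and consider its $B-1$ children other than the rightmost. The *window* of such a child $I$ is the part of the execution that starts just after the output at the right endpoint of $I^+$ and ends with the output at the right endpoint of $I$.

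Let $u_I$ be the number of interior grid points of $I$ that are not queried in this window. Call $I$ *incomplete* if $u_I\ge\theta\tau/h$. Call it *lucky* if it is incomplete and $|\hat G_I-G_I|\le\rho$.

**Few children are lucky.** Fix a string $\sigma$. Start the algorithm from $\sigma$ at the beginning of these windows, whether or not the actual execution would retain that string. Let $Y_\sigma$ be the number of lucky children in this run.

For the analysis, reveal the seed and the values of $W$ at all multiples of $\tau$. After the output at the right endpoint of a child, also reveal all grid values in that child. When the output for a child $I$ is produced, the revealed information determines $\hat G_I$, $u_I$, and which earlier children were lucky.

Apart from the seed, this information consists of values of $W$ at adaptively chosen times. The conditional law of $W$ is therefore that of Brownian motion pinned at those times. The $u_I$ unread values in $I$ are jointly Gaussian, with non-negative covariances and variances at least $h/2$. Thus $G_I$ is conditionally Gaussian with variance at least $h^3u_I/2$.

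If $I$ is incomplete, the conditional density of $G_I$ is at most $(\pi\theta\tau h^2)^{-1/2}$. The conditional probability that $I$ is lucky is therefore at most
$$\frac{2\rho}{h\sqrt{\pi\theta\tau}}=\frac{4\sqrt n}{A_0\,\theta\sqrt{\pi\tau}}\le\frac{\theta}{\sqrt\pi}.$$
Successive conditioning gives
$$\mathbb E\,2^{Y_\sigma}\le(1+\theta/\sqrt\pi)^B\le2^{\theta B}.$$

Now let $\sigma_*$ be the string that is actually retained, and put $Y=Y_{\sigma_*}$. Since $\sum_\sigma4^{-|\sigma|}=2$,
$$\mathbb E\,2^{\,Y-2|\sigma_*|}\le\sum_\sigma4^{-|\sigma|}\,\mathbb E\,2^{Y_\sigma}\le2^{1+\theta B}.$$
Jensen's inequality yields
$$\mathbb EY\le2S+1+\theta B.\tag{8}$$

**Counting queries.** By (7) and (8), the expected number of children of $I^+$ that are incomplete or rightmost is at most
$$(2S+1+\theta B)+\theta B+1\le3\theta B .$$
Each remaining child has at least $(1-\theta)\tau/h-1$ interior points queried in its window. This is at least $(1-2\theta)\tau/h$, because $\tau/h\ge NB^{-n}\ge1/\theta$. Summing over $I^+$, the expected number of queries charged to scale $j$ is at least
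$$(1-3\theta)(1-2\theta)N\ge(1-5\theta)N.$$

No query is charged twice. The blocks containing a given grid point in their interior form a nested chain $I_0\supset I_1\supset\cdots$. The window of $I_j$ lies between the outputs at the right endpoints of $I_{j-1}$ and $I_j$, so these windows are disjoint. Summing over the $n$ scales proves the theorem. ∎

### B.3 Proof of Theorem 3.5

In Algorithm 1, no run is in progress when an output is emitted. The position in the recursion is determined by the output index, so only the encoded checkpoints must be retained. Both schedules therefore give $S$-bit algorithms, with $S$ bounded by their expected peak storage.

*Part 1.* Apply Theorem 3.3 with $\delta=1$ and $r>8a$. Each solver step needs at most two queries, and $R/\varepsilon\le2N$.

*Part 2.* In Theorem 3.4 take $\theta=\frac1{10}$, $n=2k+1$, $S=(\log N)^a$, and the smallest admissible $B$. For large $N$ we have $B^n\le\theta N$ and $A_0\le(\log N)^{a'}$, where $a'$ depends only on $a$ and $k$. The lower bound is $nN/2>kN$.

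*Part 3.* For the upper bound, Proposition 3.2 uses at most $cBJ^3$ bits on $\mathcal C_N$. Choose the largest power of two $B$ for which this is at most $S$. Then $\log B=(1-o(1))\log S$. A run of $k$ steps needs $k+1$ queries, and there are at most $\sum_{l<L}2^{a_l}\le N$ runs. The number of queries is therefore at most
$$\Big(\frac{2\log 2A}{\log B}+6\Big)N=(2+o(1))\,N\,\frac{\log A}{\log S}.$$

For the lower bound, take $\theta=1/J$ and the smallest power of two $B\ge(2S+2)/\theta$. Then $\log B=(1+o(1))\log S$. Let $n$ be the largest integer with $4\sqrt n\,B^{n/2}J^2\le A$. Since $A\le\sqrt N$, we have $B^n\le\theta N$ and $n\le J$. Maximality of $n$ then gives $n=(2+o(1))\log A/\log S$, and Theorem 3.4 applies. ∎

## Appendix C. Error Estimates for Smooth Solvers

### C.1 A perturbation lemma

The following is a variant of Milstein's fundamental convergence argument [17], arranged so that only $\mu$ appears in an exponent.

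**Lemma C.1.** *Let $p\in\{2,4\}$ and $\mu\ge0$. Suppose that an adapted sequence in $L^p$ satisfies $e_{t+h}=u_t+D_t+\xi_t$, where*
$$\|u_t\|\le e^{\mu h}\|e_t\|,\qquad \|u_t-e_t\|\le\Gamma\sqrt h\,\|e_t\|,$$
$$\|D_t\|\le\sqrt h\,\beta_t,\qquad \|\mathbb E[D_t\mid\mathcal F_t]\|\le h\beta_t .$$
*Then, with $\kappa=3+T(1+3\Gamma)^2$,*
$$\|e_t\|\le e^{\mu T+1/2}\Big(\|e_0\|+\sum_{s<t}\|\xi_s\|+\Big(\kappa\sum_{s<t}h\beta_s^2\Big)^{1/2}\Big).$$

*Proof.* Let $Q(x)=\|x\|^2$ on $L^p$. By convexity and Hölder's inequality, $0\le Q''(x)[v,v]\le2(p-1)\|v\|^2$ for $x\ne0$. Hence $Q'$ is 6-Lipschitz, and
$$Q(u_t+D_t)\le Q(u_t)+Q'(e_t)[D_t]+6\|u_t-e_t\|\,\|D_t\|+3\|D_t\|^2 .$$
We have $Q'(e_t)[D_t]=2\|e_t\|^{2-p}\,\mathbb E\big[|e_t|^{p-2}\langle e_t,D_t\rangle\big]$, interpreted as $0$ if $e_t=0$. Conditioning on $\mathcal F_t$ bounds this by $2h\beta_t\|e_t\|$. With $\nu=\mu+1/(2T)$, Young's inequality gives
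$$\|u_t+D_t\|^2\le e^{2\mu h}\|e_t\|^2+2(1+3\Gamma)h\beta_t\|e_t\|+3h\beta_t^2\le e^{2\nu h}\|e_t\|^2+\kappa h\beta_t^2 .$$
The claim follows by induction on $e^{-\nu t}\|e_t\|$, using $\sqrt{(x+y)^2+z^2}\le\sqrt{x^2+z^2}+y$ for $x,y,z\ge0$. ∎

We also use a consequence of Taylor's formula. Suppose that $F(0)=0$ and that the first two derivatives of $F$ at $\zeta$ are bounded by $\omega(1+|\zeta|)^\ell$. Since $\mathbb EZ_h=(h,0)$ and $h\le1$, Gaussian moment bounds give
$$\|F(Z_h)\|_4\le P\omega\sqrt h,\qquad |\mathbb EF(Z_h)|\le P\omega h.\tag{9}$$
We apply (9) conditionally on $\mathcal F_t$ to the increment $\zeta_t=Z_{t+h}-Z_t$.

### C.2 Proof of Proposition 4.1

Interpolate the sequence in Assumption 2.1 onto the grid by setting
$$\tilde x_t=\varphi(x_{i-1},Z_t-Z_{t_{i-1}})\quad\text{for }t_{i-1}\le t<t_i,\qquad \tilde x_{t_k}=x_k .$$
Then
$$\tilde x_{t+h}=\varphi(\tilde x_t,\zeta_t)+D_t+\xi'_t,$$
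where $\xi'_t$ is the sum of the perturbations at time $t+h$. Writing $x=x_{i-1}$ and $z=Z_t-Z_{t_{i-1}}$, the defect is $D_t=F(\zeta_t)$, with
$$F(\zeta)=\varphi(x,z+\zeta)-\varphi(\varphi(x,z),\zeta).$$

We have $F(0)=0$, and $F$ vanishes identically when $z=0$. The mean value theorem in $z$ shows that (9) applies with $\omega=P|z|(1+|z|)^\ell$. Since $h_i\le1$, we may take $\beta_t=P\sqrt{h_i}$ in Lemma C.1. If $h_i=h$, then $z=0$ and we may take $\beta_t=0$. Therefore
$$\sum_th\beta_t^2\le P\sum_{i\ge i_*}h_i^2 .$$

Set $e_t=\tilde x_t-y_t$ and $u_t=\varphi(\tilde x_t,\zeta_t)-\varphi(y_t,\zeta_t)$. The bound on $\|u_t\|$ follows from (3). The bound on $\|u_t-e_t\|$, with $\Gamma=P$, follows from (9) with $\omega=\Lambda|e_t|$. The initial error $e_0$ is the sum of the perturbations at time zero. Lemma C.1 with $p=4$ now gives (1). ∎

### C.3 Proof of Theorem 4.2

Since $T\le\sqrt N$, we have $h_{\max}=1\ge N^{1/2}h$. Proposition 4.1 and Theorem 3.3 give the stated cost and storage, together with
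$$\Delta:=\max_t\|\hat y_t-y_t\|_4\le c_r\,Pe^{\mu T}\sqrt h\,(\log N)^{-r/8}.$$

Define tangent vectors by $v_0=\hat v_0=v$ and
$$v_{t+h}=\partial_x\varphi(y_t,\zeta_t)v_t,\qquad \hat v_{t+h}=\partial_x\varphi(\hat y_t,\zeta_t)\hat v_t .$$
Both sequences are adapted, and $\|v_t\|_4\le e^{\mu T}$ by (3). Transposing (4) gives
$$\langle\hat g,v\rangle=\sum_t\langle\nabla\psi_t(\hat y_t),\hat v_t\rangle,\qquad \langle g,v\rangle=\sum_t\langle\nabla\psi_t(y_t),v_t\rangle .$$

The difference $e_t=\hat v_t-v_t$ satisfies $e_{t+h}=u_t+D_t$, with
$$u_t=\partial_x\varphi(\hat y_t,\zeta_t)e_t,\qquad D_t=\big(\partial_x\varphi(\hat y_t,\zeta_t)-\partial_x\varphi(y_t,\zeta_t)\big)v_t .$$
Because $\partial_x\varphi(x,0)$ is the identity, (9) applies to $u_t-e_t$ with $\omega=\Lambda|e_t|$, and to $D_t$ with $\omega=\Lambda|\hat y_t-y_t|\,|v_t|$. By (3) and Hölder's inequality, Lemma C.1 applies with $p=2$, $\Gamma=P$ and $\beta_t=Pe^{\mu T}\Delta$. It gives $\|e_t\|_2\le Pe^{2\mu T}\Delta$.

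The normalisation of the loss now yields
$$\|\langle\hat g-g,v\rangle\|_2\le\max_t\|e_t\|_2+\Delta\max_t\|v_t\|_4\le Pe^{2\mu T}\Delta .$$
Substituting the bound on $\Delta$ completes the proof. ∎
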